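# The Number of Principal Loops in a Solid Torus

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Principal curves, self-consistency, uniform densities, splitting of separatrices.

## Abstract

Duchamp and Stuetzle showed that the number of admissible principal curves of the uniform density on a rectangle grows about linearly with the aspect ratio, and observed similar behaviour numerically on the annulus. We show that this picture breaks down when the annulus is thickened to a washer. Consider the uniform density on the solid obtained by revolving a fixed rectangle, with side ratio strictly between $1$ and $2/\sqrt3$, along a circle of large radius $R$. Counted up to rotation and at any sufficiently fine fixed resolution, the number of its admissible principal loops has logarithm of exact order $R\log\log R/\log R$. The same is true for every centrally symmetric convex cross-section whose covariance is anisotropic and satisfies an explicit inequality. These densities also have a continuum of pairwise disjoint admissible principal loops, so the planar crossing theorem fails for them. The proofs identify principal loops with trajectories of a particle sliding on a convex surface.

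## 1 Introduction

A principal curve summarizes a probability density by a one-dimensional manifold. The value of such a summary depends on how many competing summaries there are. If a density has only a few principal curves, one can hope to find them all and compare them. In this paper we show that very simple densities in $\mathbf R^3$ have almost exponentially many, even within the most restrictive class of principal curves in use.

**Definition of principal curves:** Let $\mathbf X$ be a random vector whose density has support $\Omega$, and let $\pi_\Gamma$ be the nearest point projection onto a smoothly embedded curve $\Gamma$. Following Hastie and Stuetzle (1989), $\Gamma$ is *self-consistent*, or a *principal curve*, if
$$E(\mathbf X\mid \pi_\Gamma(\mathbf X)=\mathbf x)=\mathbf x\quad\text{for almost every }\mathbf x\in\Gamma .$$
A closed principal curve is a *principal loop*. Informally, $\Gamma$ is *admissible* if $\Omega$ is a tube around $\Gamma$ on which the projection is unique and regular. Section 2.1 gives the definition.

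**Earlier work:** Duchamp and Stuetzle (1994) characterized admissible principal curves in the plane by a differential equation and proved that any two admissible principal loops cross. For a uniform rectangle they solved the equation by elliptic integrals, and found a number of principal curves roughly proportional to the aspect ratio. Their computations for the annulus suggested a finite number up to rotation, again increasing with the aspect ratio.

Beinert, Bërdëllima, Gräf and Steidl (2021) extended the differential equation to $\mathbf R^d$ and studied uniform densities on several solids. Their helical solutions in an infinite cylinder already indicate that crossing is special to the plane. We know of no earlier superpolynomial lower bound for the number of well separated admissible principal curves.

**The densities:** Let $K\subset\mathbf R^2$ be a compact convex set with nonempty interior and $K=-K$. Choose orthonormal coordinates $\eta=(\eta_1,\eta_2)$ in which the uniform distribution on $K$ has covariance $\Sigma=\mathrm{diag}(a,b)$. We assume $a>b$ throughout. Put $h=\max_K\eta_2$. Our constructions require
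$$0<a-b<b^2/h^2. \tag{1}$$
Place $K$ in a half-plane, in any fixed orientation, with its center at distance $R$ from the edge. Revolving it about the edge gives a solid torus $\Omega_R$, on which we take the uniform density.

For a rectangle $h^2=3b$, so (1) says that the side ratio lies in $(1,2/\sqrt3)$. Thus (1) holds for the product of an annulus of width $1$ and an interval of length $1.1$. For an ellipse, (1) says that the axis ratio lies in $(1,\sqrt5/2)$.

Let $N(R,\epsilon)$ be the largest size of a family of admissible principal loops of $\Omega_R$ any two of which are at Hausdorff distance at least $\epsilon$, however they are rotated about the axis.

**Summary of results:** The following hold for all sufficiently large $R$.

1. Under (1), there are $c,\epsilon_0>0$, independent of $R$, with $\log N(R,\epsilon_0)\ge cR\log\log R/\log R$ (Theorem 1).
2. This order is sharp at every fixed resolution. Whenever $a>b$, we have $\log N(R,\epsilon)\le C_\epsilon R\log\log R/\log R$ (Theorem 2).
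3. Under (1), there is a continuum of pairwise disjoint admissible principal loops (Theorem 3).

The mechanism is as follows. On a straight cylinder, self-consistency is the equation of a heavy particle on a paraboloid. This is a classical integrable system, studied by Chaplygin (see Borisov, Kilin and Mamaev (2019)). Bending the cylinder adds a Coriolis force of size $1/R$, and we prove that this force splits the separatrices. A principal loop can then make excursions at about $R/\log R$ places, with about $\log R$ choices for each.

We use the method of Poincaré and Melnikov (1963) for the splitting, and the boundary value problem of Shilnikov (1967) for the construction. The ratio $\log\log/\log$ also occurs in the local entropy of analytic maps; see Yomdin (1991) and Burguet, Liao and Yang (2015).

**Notation and conventions:** We write $\delta=1/R$ and $D=a-b$. The unit vector of the $\eta$-plane that points away from the axis is $e=(e_1,e_2)$, and $\eta_e=\langle\eta,e\rangle$. The *longitude* $x$ of a point is $R$ times its angle about the axis. The point with coordinates $(\eta,x)$ is $\Psi(\eta,x)$, and the circles $\eta=\text{const}$ are called *parallels*. The volume element is $(1+\delta\eta_e)\,d\eta\,dx$.

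From now on $E$ denotes the average over $\eta\in K$. Primes denote derivatives with respect to $t$, unless the function has another argument. Constants do not depend on $R$, which is always taken sufficiently large.

## 2 Principal Loops as Trajectories of a Particle

### 2.1 Admissibility

The following definition transfers the planar one of Duchamp and Stuetzle to loops in space.

**Definition 1.** *A smoothly embedded loop $\Gamma$ in the interior of $\Omega$ is admissible if:*

1. *every point of $\Omega$ has a unique nearest point on $\Gamma$;*
2. *for each $\mathbf x\in\Gamma$, the fiber $\Omega\cap\pi_\Gamma^{-1}(\mathbf x)$ is a connected component of the intersection of $\Omega$ with the normal plane at $\mathbf x$, and is star-shaped about $\mathbf x$;*
3. *the map $\mathbf y\mapsto(\pi_\Gamma(\mathbf y),\mathbf y-\pi_\Gamma(\mathbf y))$ is a diffeomorphism of $\Omega$ onto its image in the normal bundle.*

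### 2.2 Self-consistency as an Equation of Motion

We describe a loop by its normal planes. Let $F_t$ be the orthonormal frame at $\Psi(0,t)$ formed by the $\eta_1$, $\eta_2$ and $x$ directions, regarded as a matrix. For functions $q(t)\in\mathbf R^2$ and $z(t)\in\mathbf R$,
$$\big(F_t(q,z)\big)'=F_t(q'-\delta ze,\ z'+\delta q_e).$$
In this frame, with origin $\Psi(0,t)$, the point $\Psi(\eta,t+g)$ has coordinates
$$X(\eta,g)=\Big(\eta+(1+\delta\eta_e)\frac{\cos\delta g-1}{\delta}\,e,\ \ (1+\delta\eta_e)\frac{\sin\delta g}{\delta}\Big).$$
This expression is smooth through $\delta=0$, where it equals $(\eta,g)$.

Let $u$ range over a bounded subset of $\mathbf R^2$. By the implicit function theorem, a plane with normal $\mathbf n=(-u,1)$ and bounded offset meets the nearby part of $\Omega_R$ in a graph $g=g(\eta)$ over $K$. Exactly one offset gives
$$E[(1+\delta\eta_e)g]=0. \tag{2}$$
We call this graph the *cut* $C(t,u)$. It satisfies $g=\langle u,\eta\rangle+O(\delta)$, and here and below such estimates may be differentiated. Define
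$$(q,z)=Q(u,\delta)=E\Big[(1+\delta\eta_e)\int_0^{g}X(\eta,y)\,dy\Big].$$

**Lemma 1.** *The map $u\mapsto Q(u,\delta)$ parameterizes a surface $z=Z(q,\delta)$ with normal $\mathbf n$. Moreover $Z$ is even in $q$, and*
$$q=\Sigma u+O(\delta^2),\qquad Z=\tfrac12\langle\Sigma^{-1}q,q\rangle+O(\delta^2).$$

*Proof.* At $\delta=0$ we have $Q=(\Sigma u,\frac12\langle\Sigma u,u\rangle)$. The substitution $(g,u)\to(-g,-u)$ sends $(q,z)$ to $(-q,z)$. Since $K=-K$, so does $(\eta,u,\delta)\to(-\eta,-u,-\delta)$. Hence $Z$ is even in $q$ and $Q$ is even in $\delta$, which gives the expansions.

Next, $\partial_{u_i}Q=E[(1+\delta\eta_e)X\,\partial_{u_i}g]$. Since $\langle\mathbf n,X\rangle$ is constant on the cut, differentiating (2) gives $\langle\mathbf n,\partial_{u_i}Q\rangle=0$. ∎

Now consider a family of cuts $C_t=C(t,u(t))$. The first moment of the region it sweeps out is
$$S(t)=E\Big[(1+\delta\eta_e)\int_0^{t+g}\Psi(\eta,x)\,dx\Big]=\int_0^tF_x(Re+\delta\Sigma e,0)\,dx+F_t(q,z).$$
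Here the origin is the center of $\Omega_R$, and we have used (2). Differentiating both expressions gives
$$\begin{aligned}\gamma(t):=S'(t)&=E\big[(1+\delta\eta_e)(1+\partial_tg)\,\Psi(\eta,t+g)\big]\\&=\Psi(0,t)+F_t(q'+\delta\Sigma e-\delta ze,\ z'+\delta q_e).\end{aligned}\tag{3}$$
The weights in the first line have average one, so $\gamma(t)$ lies in the plane of $C_t$. If the cuts foliate $\Omega_R$ and $1+\partial_tg>0$, then $\gamma(t)$ is the conditional mean of $\mathbf X$ given $\mathbf X\in C_t$. By the second line, $\gamma(t)$ has coordinates
$$\eta=q'(t)+O(\delta),\qquad x=t+O(1), \tag{4}$$
as long as $(q,q')$ is bounded.

For self-consistency, the plane of $C_t$ must also be normal to $\gamma$. By Lemma 1 this means $\langle S'',\partial S/\partial q_i\rangle=0$ for $i=1,2$. These are the Euler–Lagrange equations of $\frac12\|S'\|^2$. Expanding (3), and discarding constants and total derivatives, we obtain the Lagrangian
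$$L_\delta=\tfrac12(|q'|^2+z'^2)-z+\delta(q_ez'-zq_e')+O(\delta^2),\qquad z=\tfrac12\langle\Sigma^{-1}q,q\rangle. \tag{5}$$
Thus $L_0$ describes a particle on a paraboloid under unit gravity. Its energy is $H_0=\frac12(|q'|^2+z'^2)+z$, and its equation of motion is
$$(q'',1+z'')=\frac{1+\langle\Sigma^{-1}q',q'\rangle}{1+|u|^2}\,\mathbf n. \tag{6}$$

**Proposition 1.** *Let $\mathcal C$ be a compact set of states $(q,q')$ on which*
$$\max_{\eta\in K}|\langle\Sigma^{-1}q',\eta\rangle|<1. \tag{7}$$
*For large $R$, every trajectory of $L_\delta$ in $\mathcal C$ with period $2\pi R$ defines, through (3), an admissible principal loop.*

*Proof.* By (7), $1+\partial_tg=1+\langle\Sigma^{-1}q',\eta\rangle+O(\delta)$ is positive. Hence $(\eta,t)\mapsto\Psi(\eta,t+g)$ is a diffeomorphism from $K\times\mathbf R/2\pi R\mathbf Z$ onto $\Omega_R$.

The point $q'=E[(1+\langle\Sigma^{-1}q',\eta\rangle)\eta]$ is a mean of $K$ with weights bounded below. It therefore lies in a fixed compact subset of the interior of $K$. By (4), $\gamma(t)$ is interior to $\Omega_R$ and belongs to $C_t$. So $\gamma$ is injective on a period. It is regular by (6), because $\gamma'=F_t(q'',1+z'')+O(\delta)$. Its normal plane at $\gamma(t)$ is the plane of $C_t$.

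Let $\mathbf y\in C_t$, and let $\gamma(\tilde t)$ be a nearest point to $\mathbf y$. Then $\mathbf y$ lies in the normal plane at $\gamma(\tilde t)$, and its distance from that point is at most $\|\mathbf y-\gamma(t)\|=O(1)$. Hence $\mathbf y\in C_{\tilde t}$, and $\tilde t=t$ modulo $2\pi R$. The fibers are therefore the cuts. This proves self-consistency and conditions 1 and 3 of Definition 1.

Finally, $C_t$ is the image of $K$ under a map that is $C^1$-close to an affine isomorphism, and $\gamma(t)$ is uniformly interior to it. A ray from $\gamma(t)$ can thus cross the boundary of $C_t$ only outward. This proves condition 2. ∎

### 2.3 Every Admissible Principal Loop Is a Trajectory

**Proposition 2.** *There is a constant $\mathcal E_1$ such that, for large $R$, every admissible principal loop of $\Omega_R$ arises through (3) from a trajectory of $L_\delta$ with period $2\pi R$ on which $H_0\le\mathcal E_1$.*

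*Proof.* We first find one point at which the normal plane has bounded slope. The fibers are star-shaped, so $\pi_\Gamma$ is a deformation retraction. Consequently $\Gamma$ winds once about the axis, and every fiber meets every parallel. Since $\eta$ is a $1$-Lipschitz function on $\Omega_R$, every fiber has area at least $|K|$.

The Jacobian of normal coordinates is a positive affine function on each fiber, equal to $1$ on $\Gamma$. It is therefore at least $1/2$ on the fiber shrunk by the factor $1/2$ about its base point. If $L_\Gamma$ is the length of $\Gamma$, it follows that
$$2\pi R|K|=\mathrm{vol}\,\Omega_R\ge L_\Gamma|K|/8 .$$
So somewhere on $\Gamma$ the longitude changes at rate at least $1/8$ per unit length. There the fiber is a cut $C(t,u)$ with $|u|\le9$, where $t$ is determined by (2).

Fix a large constant $u_{\max}$, and consider an arc of $\Gamma$ whose fibers are cuts with $|u|<u_{\max}$. The projection is smooth, so the longitude of the fiber above each $\eta$ has nonzero derivative with respect to arc length. Hence $t$ is a regular parameter, and $1+\partial_tg>0$ on $K$. As $\nabla_ug=\eta+O(\delta)$, this bounds $u'$ and $q'$ by a constant independent of $u_{\max}$, once $\delta$ is small. By self-consistency the arc is given by (3), so $q(t)$ is a trajectory of $L_\delta$.

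At the point found above we thus have $H_0\le\mathcal E_0$, with $\mathcal E_0$ independent of $u_{\max}$. Put $\mathcal E_1=\mathcal E_0+1$, and choose $u_{\max}$ so that $H_0\le\mathcal E_1$ implies $|u|<u_{\max}-1$. The energy of $L_\delta$ is conserved and equals $H_0+O(\delta)$. So $H_0\le\mathcal E_1$ on the whole arc, and the arc extends around $\Gamma$. The cuts are disjoint and each meets every parallel once, so $t$ increases by exactly $2\pi R$. ∎

## 3 Principal Curves on the Cylinder

In this section $\delta=0$, and $\mathcal E$ denotes the value of $H_0$.

### 3.1 Separation of Variables

Put $\xi=\Sigma^{-1/2}q$, so that $z=|\xi|^2/2$. The plane $\xi_1=0$ carries a periodic orbit $P_{\mathcal E}$, on which $(b+\xi_2^2)\xi_2'^2+\xi_2^2=2\mathcal E$. Its period
$$T(\mathcal E)=4\int_0^{\pi/2}\sqrt{b+2\mathcal E\sin^2\phi}\;d\phi$$
is analytic and strictly increasing. This is the elliptic integral that Duchamp and Stuetzle found for the rectangle.

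Introduce elliptic coordinates by $\xi_2+i\xi_1=\sqrt D\cosh(v+iw)$, and set
$$\mu=a+D\sinh^2v,\qquad\lambda=a-D\sin^2w .$$
The metric of the paraboloid has matrix $\Sigma+\xi\xi^T$. Its eigenvalues are $\mu$ and $\lambda$, with eigenvectors $\partial_v\xi$ and $\partial_w\xi$. So the metric is $(\mu-\lambda)(\mu\,dv^2+\lambda\,dw^2)$, and $2z=\lambda+\mu-a-b$.

With $\Phi(y)=(y-a)(2\mathcal E+b-y)$ and momenta $p_v,p_w$, it follows that
$$2(\mu-\lambda)(H_0-\mathcal E)=\big(p_v^2/\mu-\Phi(\mu)\big)+\big(p_w^2/\lambda+\Phi(\lambda)\big).$$
In the time $\tau$ given by $dt=(\mu-\lambda)\,d\tau$, the variables $v$ and $w$ therefore move independently:
$$\mu\dot v^2=\Phi(\mu)-k,\qquad\lambda\dot w^2=k-\Phi(\lambda). \tag{8}$$
Here $k$ is a constant and dots denote $\tau$-derivatives. The coordinates are singular only at the two *umbilics* $U_\pm$, where $\xi=(0,\pm\sqrt D)$.

### 3.2 Trajectories Through the Umbilics

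We now show that these trajectories behave like the umbilical geodesics of an ellipsoid. Let $\mathcal E>D/2$, $\rho=\sqrt{2\mathcal E-D}$ and $k=0$. After multiplying $\tau$ by $\rho\sqrt{D/a}$, equations (8) read
$$|\dot v|=\sqrt{\frac a\mu}\,\sinh v\,\sqrt{1-\frac{D\sinh^2v}{\rho^2}},\qquad \dot w=\sqrt{\frac a\lambda}\,\sin w\,\sqrt{1+\frac{D\sin^2w}{\rho^2}}. \tag{9}$$
Let $V(\tau)>0$ be the even solution for $v$ that rises from $0$ to the turning point and returns. Let $W(\tau)$ be the solution for $w$ that increases from $0$ to $\pi$, with $W(0)=\pi/2$. Then $W(-\tau)=\pi-W(\tau)$. As $\tau\to-\infty$, we have $V\sim V_0e^{\tau}$ and $W\sim W_0e^\tau$ with positive constants. Put $\chi=2\log(V_0/W_0)$.

**Lemma 2.** *We have $\chi>0$, and $\chi\to\infty$ as $\mathcal E\to\infty$.*

*Proof.* Without the factors $\sqrt{a/\mu}$ and $\sqrt{a/\lambda}$, the solutions of (9) would be $\coth V=\sqrt{1+D/\rho^2}\,\cosh\tau$ and $\cot W=-\sqrt{1+D/\rho^2}\,\sinh\tau$. For these, $V_0=W_0$. Comparing travel times gives
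$$\frac\chi2=\int_0^{V(0)}\frac{(\sqrt{\mu/a}-1)\,dv}{\sinh v\sqrt{1-D\sinh^2v/\rho^2}}+\int_0^{\pi/2}\frac{(1-\sqrt{\lambda/a})\,dw}{\sin w\sqrt{1+D\sin^2w/\rho^2}}.$$
Both terms are positive. The first tends to infinity, because $V(0)\to\infty$ and $(\sqrt{\mu/a}-1)/\sinh v\to\sqrt{D/a}$ as $v\to\infty$. ∎

For $s\in\mathbf R$, let $\mathcal A_s$ be the arc $(v,w)=(V(\tau-s),W(\tau))$, which runs from $U_+$ to $U_-$. Since $\mu-\lambda=(\mu-a)+(a-\lambda)$, its duration is the sum of the durations of the motions $(V,0)$ and $(0,W)$. Together these make up half of $P_{\mathcal E}$. So every arc $\mathcal A_s$ takes time $T/2$.

Near $U_+$ we have $\xi_2+i\xi_1-\sqrt D\sim\frac12\sqrt D\,(v+iw)^2$. The argument $\vartheta\in(0,\pi)$ of the initial velocity $\xi_2'+i\xi_1'$ of $\mathcal A_s$ therefore satisfies
$$\tan(\vartheta/2)=\lim_{\tau\to-\infty}w/v=e^{s-\chi/2}.$$
In the same way, the negative of the final velocity has the limiting direction of $(\pi-w+iv)^2$. Its argument $\tilde\vartheta$ satisfies
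$$\tan(\tilde\vartheta/2)=\lim_{\tau\to\infty}v/(\pi-w)=e^{s+\chi/2}.$$
The system is invariant under $\xi\to-\xi$, so $\mathcal A_s$ continues as $-\mathcal A_{s+\chi}$.

Let $Y_s(t)$ be the trajectory in phase space that starts along $\mathcal A_s$ at $t=0$. On $[jT/2,(j+1)T/2]$ it follows $(-1)^j\mathcal A_{s+j\chi}$. In particular, the time $T$ map preserves the family of states at $U_+$ with energy $\mathcal E$, and multiplies $\tan(\vartheta/2)$ by $e^{2\chi}$. The states $\vartheta=0$ and $\vartheta=\pi$ lie on $P_{\mathcal E}$. We have proved the following.

**Lemma 3.** *For $\mathcal E>D/2$, the orbit $P_{\mathcal E}$ is hyperbolic in its energy level, with multipliers $e^{\pm2\chi}$. As $t\to\pm\infty$, each $Y_s$ converges to $P_{\mathcal E}$ and $\partial_sY_s$ converges to zero, both exponentially fast.*

The next lemma is the only place where the upper bound in (1) is used.

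**Lemma 4.** *If (1) holds and $\mathcal E>D/2$ is close enough to $D/2$, then (7) holds on the closure of the union of the trajectories $Y_s$.*

*Proof.* On these trajectories $|\xi_1|\le\rho$ and $q''$ is bounded. Hence $q_1'\to0$ uniformly as $\rho\to0$. Also $|q_2'|\le\sqrt{2\mathcal E}\to\sqrt D$. The left side of (7) is thus at most $h\sqrt D/b+o(1)$, which is less than $1$. ∎

## 4 Principal Loops on the Solid Torus

### 4.1 The Effect of Bending

The one-form $q_e\,dz-z\,dq_e$ in (5) differs from $2q_e\,dz$ by an exact form. Expanding in $\xi$, it also differs by an exact form from
$$\omega=\big(2\sqrt a\,e_1\xi_1\xi_2-\sqrt b\,e_2\xi_1^2\big)\,d\xi_2 .$$
We may therefore take the Hamiltonian of (5) to be $H_\delta=H_0+\delta H_1+O(\delta^2)$, with $H_1=-\omega(q')$. The form $\omega$ is odd and vanishes where $\xi_1=0$. Define
$$M(s)=\int_{Y_s}\omega=\sum_{j\in\mathbf Z}(-1)^jA(s+j\chi),\qquad A(s)=\int_{\mathcal A_s}\omega. \tag{10}$$

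**Proposition 3.** *For all $\mathcal E$ outside a discrete subset of $(D/2,\infty)$, the function $M$ is not identically zero.*

The proof is given in Appendix A. Assume (1), and fix an energy $\mathcal E_*$ to which both Lemma 4 and Proposition 3 apply. Since $M(s+\chi)=-M(s)$, the function $M$ is periodic and not constant. So $M'$ takes both signs.

For $\mathcal E$ near $\mathcal E_*$ and small $\delta$, consider the section
$$H_\delta=\mathcal E,\qquad\xi_2=\sqrt D,\qquad\xi_2'>0$$
near $P_{\mathcal E}$, and let $f$ be its return map. By the stable manifold theorem, the hyperbolic fixed point persists, and it and its local invariant curves depend smoothly on $(\mathcal E,\delta)$. Choose coordinates $(\alpha,\beta)$, smooth in these parameters, in which the unstable curve is $\beta=0$ and the stable curve is $\alpha=0$. We work in a small square $|\alpha|,|\beta|\le r_0$.

**Lemma 5** (after Shilnikov). *If $r_0$ is small, there is $\theta<1$ with the following property. For every $n\ge1$ and all prescribed $\beta^0,\alpha^n\in[-r_0,r_0]$, there is a unique orbit $(\alpha^i,\beta^i)_{0\le i\le n}$ of $f$ in the square. It depends continuously on $(\beta^0,\alpha^n,\mathcal E)$, and*
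$$|\alpha^i|\le r_0\theta^{n-i},\qquad|\beta^i|\le r_0\theta^i .$$

*Proof.* Write $f=(\Lambda\alpha+f_1,\ \Lambda^{-1}\beta+f_2)$, where $\Lambda>1$ and $f_1,f_2$ have small Lipschitz constants on the square. Invariance of the axes gives $f_1(0,\beta)=f_2(\alpha,0)=0$. The equations
$$\alpha^i=\Lambda^{-1}\big(\alpha^{i+1}-f_1(\alpha^i,\beta^i)\big),\qquad\beta^{i+1}=\Lambda^{-1}\beta^i+f_2(\alpha^i,\beta^i)$$
define a uniform contraction on sequences in the square with the prescribed data. They also give $|\alpha^i|\le\theta|\alpha^{i+1}|$ and $|\beta^{i+1}|\le\theta|\beta^i|$. ∎

At $(\mathcal E,\delta)=(\mathcal E_*,0)$, the states $Y_s(0)$ with $s$ very negative fill one half of the local unstable curve. Choose $s_1<s_2$ in this range with $M'(s_1)M'(s_2)<0$. The interval $[s_1,s_2]$ corresponds to a compact interval $I$ of the $\alpha$-axis, which does not contain $0$.

After a fixed large number of oscillations, the trajectories from $I\times\{0\}$ reach the stable curve in the interior of the square. The flow thus defines a smooth map $G=(G_1,G_2)$ from a neighborhood of $I\times\{0\}$ into the square, for all nearby $(\mathcal E,\delta)$. By Lemma 3, $G_1(\alpha,0)=0$ when $\delta=0$. Hence
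$$G_1(\alpha,\beta)=\delta\,m(\alpha,\mathcal E)+O(\delta^2+|\beta|) \tag{11}$$
for a smooth function $m$.

**Lemma 6.** *The function $m(\cdot,\mathcal E_*)$ has nonzero values of opposite sign at the endpoints of $I$.*

*Proof.* This is Melnikov's argument. Let $\alpha\in I$ correspond to $s$, and let $t_0$ be the time at which $Y_s$ reaches $G(\alpha,0)$. Consider the two trajectories of $H_\delta$ that pass at time $t_0$ through $G(\alpha,0)$ and through $(0,G_2(\alpha,0))$. They lie on the unstable and the stable manifold, respectively.

Let $y^-$ and $y^+$ be their $\delta$-derivatives at $\delta=0$. These grow at most linearly as $t\to-\infty$ and $t\to+\infty$, respectively. At time $t_0$ we have $y^--y^+=m\,\partial_\alpha$.

Let $\sigma$ be the symplectic form and $\zeta=\partial_sY_s$. With the appropriate sign convention, the variational equations give $\sigma(y^\pm,\zeta)'=dH_1(\zeta)$. Since $\zeta$ decays exponentially, integration yields
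$$m\,\sigma(\partial_\alpha,\zeta(t_0))=\int_{-\infty}^\infty dH_1(\zeta)\,dt=-M'(s).$$

The vector $\zeta(t_0)$ is tangent to the stable manifold, so it is a combination of $\partial_\beta$ and the flow vector. It is independent of the flow vector, because at $t=0$ it changes the velocity but not the position. The section is symplectic and lies in an energy level, so $\sigma(\partial_\alpha,\zeta(t_0))\ne0$. This factor is continuous in $s$, and the lemma follows. ∎

Fix a compact interval $J$ centered at $\mathcal E_*$ on which the signs in Lemma 6 persist. If $r_0$ and then $J$ are chosen small, Lemma 4 shows that all trajectories used below stay in a fixed compact set satisfying (7).

### 4.2 The Lower Bound

**Theorem 1.** *If (1) holds, there are $c,\epsilon_0>0$ such that, for all large $R$,*
$$N(R,\epsilon_0)\ge\exp\Big(c\,\frac{R\log\log R}{\log R}\Big).$$

*Proof.* Let $n_0$ be the least integer with $r_0\theta^{n_0}\le\delta^2$, so that $n_0$ is of order $\log R$. Choose an even integer $\nu$ with
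$$2n_0\nu\,T(\mathcal E_*)=2\pi R+O(\log R). \tag{12}$$
Then $\nu$ is of order $R/\log R$. A *word* is a sequence $(n_1,\dots,n_\nu)$ of integers in $[n_0,3n_0]$ with sum $2n_0\nu$. Indices are read cyclically, and all estimates below are uniform over words.

*Every word gives a principal loop.* Take as unknowns $\mathcal E\in J$ and points $(\alpha_j,\beta_j)\in I\times[-\delta^2,\delta^2]$, for $1\le j\le\nu$. For each $j$, Lemma 5 gives an orbit of $n_j$ steps with initial $\beta$-coordinate $G_2(\alpha_j,\beta_j)$ and final $\alpha$-coordinate $\alpha_{j+1}$. Let $\hat\alpha_j$ be its initial $\alpha$-coordinate and $\hat\beta_j$ its final $\beta$-coordinate. Both are continuous in the unknowns and at most $\delta^2$ in absolute value.

The $i$-th step of this orbit takes time $T(\mathcal E)+O(\delta+\theta^i+\theta^{n_j-i})$, and $G$ takes bounded time. So the $j$-th piece, consisting of $G$ followed by this orbit, takes time $n_jT(\mathcal E)+O(1)$. The total time of all pieces is a continuous function
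$$\Theta=2n_0\nu\,T(\mathcal E)+O(\nu). \tag{13}$$
The pieces form a trajectory of period $2\pi R$ if, for all $j$,
$$G_1(\alpha_j,\beta_j)-\hat\alpha_j=0,\qquad\beta_{j+1}-\hat\beta_j=0,\qquad\Theta-2\pi R=0 .$$

We apply the Poincaré–Miranda theorem (Miranda (1940)). It states that a continuous map from a box in $\mathbf R^d$ to $\mathbf R^d$ has a zero if, for each $i$, its $i$-th component is nonnegative on one of the two faces normal to the $i$-th axis and nonpositive on the other. The three expressions have this property:

- the first with respect to $\alpha_j$, by (11) and Lemma 6;
- the second with respect to $\beta_{j+1}$, because $|\hat\beta_j|\le\delta^2$;
- the third with respect to $\mathcal E$, by (12) and (13), because $T$ is strictly increasing and $\nu=o(R)$.

So a solution exists. By Proposition 1 it defines an admissible principal loop.

*The loop determines the word approximately.* Call the time $t_j$ at which the trajectory passes $(\alpha_j,\beta_j)$ an *excursion*. By (12) and (13), $T(\mathcal E)=T(\mathcal E_*)+O(1/n_0)$. Hence
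$$t_{j+1}-t_j=n_jT(\mathcal E_*)+O(1). \tag{14}$$
When $\delta=0$, the points of $I\times\{0\}$ have $0<\vartheta<\pi$, and so $q_1'\neq0$. By (4), there is $\epsilon_0>0$ such that $|\eta_1|\ge3\epsilon_0$ at every point $\gamma(t_j)$.

On the other hand, the fixed point of $f$ is within $O(\delta)$ of $P_{\mathcal E}$, on which $q_1'=0$. By Lemma 5 there is a constant $C_1$ such that $|\eta_1|\le\epsilon_0$ at $\gamma(t)$ whenever $t$ is farther than $C_1$ from every excursion.

Suppose two of these loops are at Hausdorff distance less than $\epsilon_0$ after a rotation. A rotation merely shifts $t$. By (4), every excursion of either loop is then within $O(1)$ of an excursion of the other. The gaps (14) tend to infinity, so this matching is a bijection preserving cyclic order. Therefore, after a cyclic shift, corresponding entries of the two words differ by less than an integer $B$ that is independent of $R$.

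*Counting.* Use the words
$$(2n_0+d_1,\ 2n_0-d_1,\ \dots,\ 2n_0+d_{\nu/2},\ 2n_0-d_{\nu/2}), \tag{15}$$
where each $d_i$ is a multiple of $B$ in $[0,n_0]$. Taking one word from each cyclic class gives
$$N(R,\epsilon_0)\ge\nu^{-1}(n_0/B)^{\nu/2},$$
which is the stated bound. ∎

### 4.3 The Upper Bound

On the straight cylinder there are only polynomially many distinguishable trajectories. The next lemma is proved in Appendix B.

**Lemma 7.** *Let $a>b$. For all $\mathcal E_1,\epsilon>0$ there is $p$ such that, for every $\ell\ge2$, the trajectories $q:[0,\ell]\to\mathbf R^2$ of $L_0$ with $H_0\le\mathcal E_1$ can be divided into at most $\ell^p$ classes of $C^1$-diameter at most $\epsilon$.*

**Theorem 2.** *If $a>b$, then for every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $R$,*
$$N(R,\epsilon)\le\exp\Big(C_\epsilon\frac{R\log\log R}{\log R}\Big).$$

*Proof.* By Proposition 2, every admissible principal loop is a trajectory of $L_\delta$ in $\{H_0\le\mathcal E_1\}$. Cover $[0,2\pi R]$ by $\lceil2\pi R/\ell\rceil$ intervals of length $\ell=c_1\log R$. On each interval, Gronwall's inequality places the trajectory within $C\delta e^{C\ell}$ of the trajectory of $L_0$ with the same initial state. This error tends to zero if $c_1$ is small.

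Apply Lemma 7 with a small multiple of $\epsilon$, and record the class of the comparison trajectory on each interval. By (3), two loops with the same record are at Hausdorff distance less than $\epsilon$. There are at most $\ell^{\,p\lceil2\pi R/\ell\rceil}$ records. ∎

## 5 Principal Loops Need Not Cross

**Theorem 3.** *If (1) holds and $R$ is large, the uniform density on $\Omega_R$ has a continuum of pairwise disjoint admissible principal loops.*

*Proof.* Let $\gamma$ be a loop for the word (15) with $d_1=B$ and all other $d_i=0$. We claim that $\gamma$ is nowhere tangent to a parallel.

Suppose it is tangent at $t_0$. The cut there lies in a plane containing the axis, so $u(t_0)=0$ and $q(t_0)=0$. By (3) and the evenness of $Z$, the function $-q(2t_0-t)$ is also a trajectory. It has the same position and velocity as $q$ at $t_0$, and hence equals $q$. So $q_1'$ is even about $t_0$.

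The matching argument in the proof of Theorem 1 now shows that the word is a cyclic shift of its reversal. This is false: the entry $2n_0+B$ is followed by $2n_0-B$ but preceded by $2n_0$.

Consider the map sending $(t,\phi)$ to $\gamma(t)$ rotated through the angle $\phi$. By the claim it is an immersion along $\phi=0$, and it is injective there. It is therefore an embedding for small $|\phi|$. The rotated loops are thus pairwise disjoint, and each is admissible and principal. ∎

## 6 Conclusions and Open Problems

Admissibility was introduced to exclude principal curves that zigzag through the data. For the densities considered here it leaves an enormous supply. Along a washer satisfying (1), the spacing of about $R/\log R$ visible excursions can be prescribed with considerable freedom. Since the density is invariant under rotation, the positions of the excursions carry no information about it.

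Our upper bound concerns loops distinguishable at a fixed resolution. We do not know whether the total number, up to rotation, is finite. We also leave open the growth rate when $a=b$ or $a-b\ge b^2/h^2$, and for tubes around curves other than circles. In the last case the energy is no longer conserved, so a different argument is needed to close the loops.

## A Proof of Proposition 3

We first show that $M\not\equiv0$ at large energies, and then continue analytically. The trajectories at large energy need not satisfy (7). They serve only as a tool.

### A.1 Large Energies

Put $r=\sqrt D\sinh V/\rho$, so that $r(0)=1$. By (9),
$$|\dot r|=\varphi\,r\sqrt{1-r^2},\qquad\varphi^2=\frac{a\cosh^2V}{a+D\sinh^2V}\in[1,a/D],\qquad\dot W\ge\sin W .$$
Hence $r(\tau)\le\operatorname{sech}\tau$ and $\sin W(\tau)\le\operatorname{sech}\tau$. On $\mathcal A_s$,
$$\xi_1=\rho\,r(\tau-s)\sin W(\tau),\qquad\xi_2=\sqrt{D+\rho^2r(\tau-s)^2}\,\cos W(\tau).$$
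In particular $|\xi_1|\le4\rho e^{-|s|}$. For $\rho\ge1$, both $|\xi|$ and the total variation of $\xi_2$ are $O(\rho)$. Therefore
$$|A(s)|\le C\rho^3e^{-|s|}\qquad(\rho\ge1). \tag{16}$$

Now let $\rho\to\infty$. For each fixed $r>0$ we have $\varphi^2\to a/D$, so $r(\tau)\to r_\infty(\tau)=\operatorname{sech}(\tau\sqrt{a/D})$. Also $W\to W_\infty$, the solution of $\dot w=\sqrt{a/\lambda}\,\sin w$ with $W_\infty(0)=\pi/2$. The derivatives converge as well.

The integrand of $\rho^{-3}A(s)$ is bounded by $C\operatorname{sech}\tau$. By dominated convergence, $\rho^{-3}A(s)$ tends to the integral $A_\infty(s)$ of $\omega$ over the closed curve
$$\xi=r_\infty(\tau-s)\,(\sin W_\infty(\tau),\cos W_\infty(\tau)).$$
Integrating the terms containing $dr_\infty$ by parts gives
$$A_\infty(s)=\frac23\int_{-\infty}^\infty r_\infty(\tau-s)^3\,\big(\sqrt b\,e_2\sin W_\infty-\sqrt a\,e_1\cos W_\infty\big)\,\dot W_\infty\,d\tau .$$
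This is a convolution of two nonzero, exponentially decaying functions. Their Fourier transforms are analytic and not identically zero, so neither is their product. Hence $A_\infty(s_0)\ne0$ for some $s_0$.

By Lemma 2, $\chi\to\infty$. By (16), the terms with $j\neq0$ in (10) therefore contribute $o(\rho^3)$ at $s=s_0$. Thus $\rho^{-3}M(s_0)\to A_\infty(s_0)\ne0$.

### A.2 Analytic Continuation

Label the trajectories by their initial direction $\vartheta$ instead of $s$. Let $\tilde A(\vartheta,\mathcal E)$ be the integral of $\omega$, over the time interval $[0,T(\mathcal E)/2]$, along the trajectory leaving $U_+$ in direction $\vartheta$. The flow of $L_0$ is analytic, so $\tilde A$ is analytic on $\mathbf R\times(D/2,\infty)$. It vanishes at $\vartheta=0$ and $\vartheta=\pi$. The function $\chi(\mathcal E)$ is analytic too, because $e^\chi=\tan(\tilde\vartheta/2)/\tan(\vartheta/2)$ is determined by the same flow.

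For fixed $\vartheta\in(0,\pi)$, formula (10) becomes
$$M=\sum_j(-1)^j\tilde A(\vartheta_j,\mathcal E),\qquad\tan(\vartheta_j/2)=e^{j\chi(\mathcal E)}\tan(\vartheta/2).$$
By Lemma 2, each $\mathcal E>D/2$ has a complex neighborhood on which $\operatorname{Re}\chi$ is bounded below by a positive constant. There $\vartheta_j$ tends to $0$ or $\pi$ at a uniform exponential rate, so the series converges uniformly.

Thus $M$ is an analytic function of $\mathcal E\in(D/2,\infty)$ for each $\vartheta$. By A.1 there is a $\vartheta$ for which this function is not identically zero, and its zeros form a discrete set. ∎

## B Proof of Lemma 7

Accelerations are bounded on $\{H_0\le\mathcal E_1\}$. So it suffices to construct classes of diameter $O(\epsilon)$ in the uniform norm, since their $C^1$-diameter is then $O(\sqrt\epsilon)$. By taking closures, it also suffices to treat a dense set of initial states. We use those with $\xi_1\xi_2\ne0$, $\dot v\dot w\neq0$ and $k\ne0$. The time $\tau$ is that of (8), with $\tau=0$ at $t=0$.

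### B.1 The Number of Oscillations

Put $P(y)=(y-a)(y-b)(\Phi(y)-k)$, a quartic with leading coefficient $-1$. By (8), both $y=\lambda$ and $y=\mu$ satisfy
$$y\,\dot y^2=4P(y).$$
Initially $\Phi(\lambda)<k<\Phi(\mu)$, and $\Phi(a)=0\neq k$. So $P$ has four distinct real roots $b=y_1<y_2<y_3<y_4$, and $a$ is one of $y_2,y_3$. The variable $\lambda$ oscillates across $I_1=[y_1,y_2]$, and $\mu$ oscillates across $I_2=[y_3,y_4]$. Since $\mu\le a+2z$, we have $y_4\le a+2\mathcal E_1$.

Integrate $dy/\sqrt P$ and $(y-a)\,dy/\sqrt P$ over a large circle, and contract the circle onto $I_1\cup I_2$. This gives
$$\int_{I_1}\frac{dy}{\sqrt P}=\int_{I_2}\frac{dy}{\sqrt P},\qquad\int_{I_1\cup I_2}\frac{|y-a|\,dy}{\sqrt P}=\pi. \tag{17}$$

Let $\tau_i$ be the $\tau$-duration of four crossings of $I_i$. Then $\tau_1$ is a period of $w$ modulo $2\pi$, and $\tau_2$ is a period of $v$. Each variable has bounded total variation over its period. Write $t=t_1(\tau)+t_2(\tau)$, where
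$$t_1=\int_0^\tau(a-\lambda)\,d\tau,\qquad t_2=\int_0^\tau(\mu-a)\,d\tau,$$
and let $\Delta_i$ be the increase of $t_i$ over the period $\tau_i$. Thus
$$\tau_i=2\int_{I_i}\frac{\sqrt y\,dy}{\sqrt P},\qquad\Delta_i=2\int_{I_i}\frac{|y-a|\sqrt y\,dy}{\sqrt P}.$$
The factor $\sqrt y$ lies between positive constants. By (17), so do $\tau_1/\tau_2$ and $\Delta_1+\Delta_2$. Hence the range $0\le t\le\ell$ is covered by the first $C\ell$ periods of either variable.

### B.2 Encoding a Trajectory

Divide $[0,\tau_1]$ into $n=O(1/\epsilon)$ intervals on each of which $w$ and $t_1$ vary by at most $\epsilon$. Divide $[0,\tau_2]$ in the same way for $v$ and $t_2$. Extend both subdivisions periodically through $C\ell$ periods, and record:

1. the values of $w$ modulo $2\pi$ and of $v$ at their division points in the first period, to precision $\epsilon$;
2. the values of $t_1$ and $t_2$ at these points, including $\Delta_1$ and $\Delta_2$, to precision $\epsilon/\ell$;
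3. the order in which the division points of the two extended subdivisions interlace, including ties.

Items 1 and 2 consist of $O(n)$ bounded numbers, so they take polynomially many values in $\ell$. Item 3 is determined by the signs of $O(n^2\ell^2)$ fixed linear forms in the $2n$ division points of the first periods. An arrangement of $m$ hyperplanes in $\mathbf R^{2n}$ has $O(m^{2n})$ faces, so item 3 also takes polynomially many values. No bound on the periods $\tau_i$ is needed.

Suppose two trajectories have the same record. A point of the first with $t\in[0,\ell]$ lies in one interval of each subdivision. By item 3, the corresponding intervals of the second trajectory also intersect. At a point of this intersection, items 1 and 2 show that $v$, $w$ modulo $2\pi$, and $t$ differ by $O(\epsilon)$ from their values at the given point. Since $q$ is Lipschitz both in $(v,w)$ and in $t$, the two trajectories are uniformly $O(\epsilon)$-close on $[0,\ell]$. ∎
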